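# Ordering Cones for Which Only Finite-Dimensional Sets Have ϵ-Strongly Efficient Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the limits of the existence and scalarization theorems of Zhou, Yang and Chen for ϵ-strong efficiency in ordered linear spaces. First, in every real linear space of uncountable dimension, we construct a generating, vectorially closed cone with a base for which no infinite-dimensional set has an ϵ-strongly efficient point. In countably infinite dimension no such cone exists. Second, in an infinite-dimensional Banach space, every closed generating cone with a base contains such a cone with the same positive functionals. Third, the phenomenon occurs for pointwise ordered rational functions that are bounded at infinity and have their poles in a nonempty set $S\subseteq(0,1)$ exactly when $S$ is open. As applications, we obtain exact conditions for linear scalarization to be sufficient and for addition of the cone to preserve ϵ-strong efficiency.

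**Key words:** *ϵ-strongly efficient point, order bounded functional, vectorially closed cone, scalarization*

**Mathematics Subject Classification:** *90C29, 90C48, 46A40*

## 1 Introduction

The usefulness of a notion of proper efficiency rests on its existence and scalarization theorems. Borwein and Zhuang [4] developed super efficiency in normed spaces, and Cheng and Fu [5] generalized it to strong efficiency in locally convex spaces. Zhou, Yang and Chen [13] removed the topology. They defined ϵ-strong efficiency in a linear space ordered by a cone with a base, using the functionals that are bounded on order intervals. For an order bounded base, they proved that an approximate minimizer on a convex set of a functional uniformly positive on the base is ϵ-strongly efficient [13, Theorems 3.14 and 4.7]. Their Example 3.16 uses one set and a nonclosed plane cone to show that this hypothesis cannot simply be deleted. Limitations for related notions, such as the failure of density in $\ell^2$ [6], also concern a specially built set. Such examples leave open how much of the theory survives for all generating, vectorially closed cones.

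We construct such cones, with a base, for which *every* infinite-dimensional set lacks ϵ-strongly efficient points, for *every* ϵ. Among infinite-dimensional spaces, they exist precisely in those of uncountable dimension (Theorems 3.5 and 3.7). In an infinite-dimensional Banach space, their dual cone can be that of any closed generating cone with a base (Theorem 3.6). Hence no condition on the dual cone can weaken the hypothesis of [13, Theorem 4.7]. The pointwise order on rational functions supplies explicit examples (Theorem 3.10).

The main tool is Theorem 3.1. In uncountable dimension, it replaces any generating convex cone by a generating, vectorially closed subcone that has the same positive functionals and whose order intervals are polytopes. Two lines of earlier work are closest to it. Namioka [12] gave an order bounded functional that is not a difference of positive ones. The gap between algebraic and topological closedness in uncountable dimension goes back to Klee [11] and Kakutani and Klee [10], and nonclosed Archimedean cones exist in every locally convex space of uncountable dimension [8, 9]. Theorem 3.1 goes beyond both: all functionals become order bounded, while the positive ones are prescribed.

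Section 2 collects definitions and lemmas. Section 3 contains the constructions and proves their sharpness. Section 4 treats scalarization, determines the exact range of [13, Proposition 3.6] and corrects [13, Example 3.8].

## 2 Preliminaries

Let $Y$ be a real linear space with algebraic dual $Y^*$. Dimension means Hamel dimension, and the dimension of a set is that of its span. Put $\operatorname{cone}(D):=\{\lambda d\mid \lambda\ge0,\ d\in D\}$. The vector closure $\operatorname{vcl}(D)$ consists of all $y$ for which some $z$ satisfies $y+\lambda z\in D$ for arbitrarily small $\lambda>0$ [1].

A convex cone $C$ is *generating* if $C-C=Y$, and *vectorially closed* if $\operatorname{vcl}(C)=C$. Its dual cone is $C^+:=\{h\in Y^*\mid h\ge0\text{ on }C\}$. An *ordering cone* is a pointed convex cone $C\neq\{0\}$. It defines the order $x\preceq y\Leftrightarrow y-x\in C$ and the order intervals $[x,y]$. The space of functionals bounded on every order interval is denoted by $Y^{bd}$. It contains $C^+-C^+$.

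**Definition 2.1** ([14])**.** A convex set $B$ is a *base* of $C$ if $C=\operatorname{cone}(B)$ and $0\notin B+V$ for some balanced, absorbent and convex set $V$.

Write $B^{st}:=\{g\in Y^*\mid \inf g(B)>0\}$. Separating $0$ from $B+V$ shows that $B^{st}\ne\emptyset$. Its elements are *strictly positive*, that is, positive on $C\setminus\{0\}$. Conversely, a strictly positive $g$ gives the base $B_g:=\{c\in C\mid g(c)=1\}$, and
$$B_g^{st}=\{tg+h\mid t>0,\ h\in C^+\}.\tag{2.1}$$

For nonempty $D\subseteq Y$ and $f\in Y^*$, consider the condition that, for some balanced, absorbent and convex sets $U$ and $V$,
$$f\text{ is bounded on }\operatorname{vcl}(\operatorname{cone}(D))\cap(U-\operatorname{cone}(V+B)).\tag{2.2}$$

**Definition 2.2** ([13])**.** Let $\epsilon\in C$. A point $\bar y\in K$ is an *ϵ-strongly efficient point* of $K$ if (2.2) holds for $D=K+\epsilon-\bar y$ and every $f\in Y^{bd}$.

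We use a routine reformulation of this definition.

**Definition 2.3.** A *gauge* of a convex cone $C$ is a sublinear function $\varphi:Y\to[0,\infty)$ that vanishes on $-C$. A functional $f$ is *controlled* on $D$ if $|f|\le\varphi$ on $D$ for some gauge $\varphi$.

Gauges are nondecreasing, and they are continuous on finite-dimensional subspaces. If $h\in C^+$, then $h_+:=\max\{h,0\}$ is a gauge. Sums and positive multiples of gauges are gauges, so the functionals controlled on $D$ form a linear space.

**Lemma 2.4.** *Let $B$ be a base of $C$ and $g\in B^{st}$. If (2.2) holds, then $f$ is controlled on $D$. If $f$ and $g$ are controlled on $D$, then (2.2) holds. Hence $\bar y\in K$ is ϵ-strongly efficient iff every $f\in Y^{bd}$ is controlled on $K+\epsilon-\bar y$.*

*Proof.* Let $|f|\le M$ on the set in (2.2), and let $p$ be the Minkowski functional of $U$. Then $\varphi(y):=\inf_{c\in C}p(y+c)$ is a gauge. For $d\in D$ and $t>\varphi(d)$, we have $d/t\in U-C\subseteq U-\operatorname{cone}(V+B)$. Thus $|f|\le M\varphi$ on $D$.

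Conversely, scale $g$ so that $g\ge1$ on $B$, and take a gauge $\varphi$ with $|f|,|g|\le\varphi$ on $D$. The sublinear function $\psi:=2\varphi+g$ satisfies $|f|\le\psi$ on $D$. By homogeneity and continuity on lines, this inequality holds on $\operatorname{vcl}(\operatorname{cone}(D))$. Put $U=V:=\{y\mid\psi(y)\le1,\ \psi(-y)\le1\}$. Since $\psi\le-1$ on $-B$, we have $\psi\le1$ on $U-\operatorname{cone}(V+B)$, which proves (2.2). The last assertion follows because $g\in Y^{bd}$. □

In particular, the set of ϵ-strongly efficient points does not depend on the base. We denote it by $\epsilon\text{-GE}(K,C)$. The next two lemmas are standard; for the second, compare [10].

**Lemma 2.5.** *Let $\varphi$ be a gauge of a convex cone $C$.*

(i) *For each $y$, some $h\in C^+$ satisfies $h\le\varphi$ and $h(y)=\varphi(y)$. Consequently, convex cones with the same dual cone have the same gauges.*

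(ii) *If $f\in Y^*$ and $f\le\varphi$ on a convex cone $D$, then $f\le h$ on $D$ for some $h\in C^+$.*

*Proof.* Every linear $h\le\varphi$ belongs to $C^+$, so the Hahn–Banach theorem gives the first part of (i). If $P^+=C^+$ and $y\in-P$, it follows that $\varphi(y)=h(y)\le0$.

For (ii), put $q(y):=\inf_{d\in D}(\varphi(y+d)-f(d))\ge-\varphi(-y)$. This function is sublinear, $q\le\varphi$, and $q(-d)\le-f(d)$ for $d\in D$. Take any linear $h\le q$. □

**Lemma 2.6.** *Let $\dim Y\le\aleph_0$, let $C$ be a vectorially closed convex cone, and let $y\notin C$. Then $h(y)<0$ for some $h\in C^+$.*

*Proof.* Every finite-dimensional section of $C$ is closed. Indeed, if $z$ is in its closure and $c$ is in its relative interior, then $z+\lambda c\in C$ for all $\lambda>0$. Let $(v_i)$ be a basis of $Y$. By compactness, we can choose $\delta_n>0$ successively so that each set $y+\sum_{i\le n}[-\delta_i,\delta_i]v_i$ misses $C$. The union of these sets is convex and has $y$ in its algebraic interior. Separate it from $C$. □

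## 3 Nonexistence of ϵ-Strongly Efficient Points

By Lemmas 2.4 and 2.5, the order intervals determine which functionals must be controlled, while the dual cone determines the available gauges. We first shrink the order intervals without changing the dual cone.

**Theorem 3.1.** *Let $\dim Y$ be uncountable, and let $P\subseteq Y$ be a generating convex cone, not necessarily pointed. There is a generating ordering cone $C\subseteq P$ such that:*

(i) *every finite-dimensional section of $C$ is polyhedral, so $C$ is vectorially closed;*

(ii) *every order interval of $C$ is a polytope, so $Y^{bd}=Y^*$;*

(iii) $C^+=P^+$.

*Any given $g\in P^+\setminus\{0\}$ can be made strictly positive on $C$.*

*Proof.* Regard $\kappa:=\dim Y$ as an initial ordinal, and choose a basis $(e_\alpha)_{\alpha<\kappa}$ of $Y$ in $P$. If $g$ is given, choose it in $\{x\in P\mid g(x)>0\}$. This set spans $Y$: it contains some $x_0$, and then it contains $P+x_0$. Supports and coordinates refer to this basis. For finite $G\subseteq\kappa$, put $Y_G:=\operatorname{span}\{e_\alpha\mid\alpha\in G\}$.

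Take a countable dense subset of each $P\cap Y_G$, and let $Q$ be the union of these subsets. Since $|Q|\le\kappa$, there are pairwise disjoint sets $I_x\subseteq\kappa$, $x\in Q$, of cardinality $\kappa$. After deleting fewer than $\kappa$ elements from each, we may assume that
$$\alpha>\beta,\quad\forall\alpha\in I_x,\ \forall\beta\in\operatorname{supp}x.\tag{3.1}$$
Let $C$ be the convex cone generated by all $e_\alpha$ and all vectors
$$w(x,H):=x+\frac1{|H|^2}\sum_{\alpha\in H}e_\alpha,\qquad x\in Q,\quad \emptyset\neq H\subseteq I_x\text{ finite}.\tag{3.2}$$
These generators are nonzero, lie in $P$ and span $Y$. If $g$ is given, it is positive on each of them.

Call a finite set $G\subseteq\kappa$ *saturated* if $G\cap I_x\ne\emptyset$ implies $\operatorname{supp}x\subseteq G$. Finite unions of saturated sets are saturated. By transfinite induction, each $\alpha$ lies in a saturated set. Indeed, if $\alpha$ lies in no $I_x$, take $\{\alpha\}$. If $\alpha\in I_x$, use (3.1) and adjoin $\alpha$ to a saturated set containing $\operatorname{supp}x$. Thus every finite-dimensional subspace lies in some $Y_G$ with $G$ saturated.

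For saturated $G$, generators $w_i$ and numbers $\lambda_i>0$, we claim that
$$\sum_{i=1}^m\lambda_iw_i\in Y_G\ \Longrightarrow\ w_1,\dots,w_m\in Y_G.\tag{3.3}$$
Otherwise, let $\beta$ be the largest element of $\bigl(\bigcup_i\operatorname{supp}w_i\bigr)\setminus G$. The $\beta$-coordinate of the sum vanishes, so some $w_j$ has a negative $\beta$-coordinate. Then $w_j=w(x,H)$ with $\beta\in\operatorname{supp}x$. Since $\beta\notin G$, saturation gives $H\cap G=\emptyset$. By (3.1), every element of $H$ belongs to $\operatorname{supp}w_j$ and exceeds $\beta$. This contradiction proves (3.3).

Taking $G=\emptyset$ in (3.3) shows that $C$ is pointed. Each $Y_G$ contains only finitely many generators, because $w(x,H)\in Y_G$ forces $H\subseteq G$, and $H$ determines $x$. By (3.3), $C\cap Y_G$ is therefore finitely generated for saturated $G$. This proves (i).

Let $c\in C\cap Y_G$ with $G$ saturated, and let $y\in[0,c]$. Applying (3.3) to $c=y+(c-y)$ gives $y\in Y_G$. Hence $[0,c]$ is a polyhedron in $Y_G$. Its recession cone lies in $C\cap(-C)=\{0\}$, which proves (ii).

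Finally, let $h\in C^+$ and $x\in Q$. As $I_x$ is uncountable, there is $n\in\mathbb N$ such that $h(e_\alpha)\le n$ for infinitely many $\alpha\in I_x$. If $H$ consists of $m$ such indices, then
$$0\le h(w(x,H))\le h(x)+\frac nm.$$
Letting $m\to\infty$ gives $h\ge0$ on $Q$. By continuity on each $Y_G$, we obtain $h\in P^+$. The reverse inclusion follows from $C\subseteq P$. □

**Remark 3.2.** Dividing a sum of basis vectors by a power of its length, as in (3.2), is a classical device for building algebraically closed convex sets that are not topologically closed. The additional point here is (3.3), which keeps the order intervals finite-dimensional when the device is used for all $x\in Q$ at once. For $P=Y$, every functional becomes order bounded and only $0$ is positive.

**Definition 3.3.** An ordering cone $C$ with a base has *property* (N) if $\epsilon\text{-GE}(K,C)=\emptyset$ for every infinite-dimensional $K\subseteq Y$ and every $\epsilon\in C$.

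**Lemma 3.4.** *Let $C$ have a base. Suppose that $Y^{bd}=Y^*$ and that every gauge is bounded above by a multiple of one fixed seminorm $p$. Then $C$ has property* (N).

*Proof.* If $K$ is infinite-dimensional and $\bar y\in K$, then $K+\epsilon-\bar y$ contains a linearly independent sequence $(d_n)$. Choose $f\in Y^*$ with $f(d_n)=1+np(d_n)$. No multiple of $p$ dominates $f$ on this sequence. Apply Lemma 2.4. □

**Theorem 3.5.** *Let $\dim Y$ be uncountable and $g\in Y^*\setminus\{0\}$. There is a generating, vectorially closed ordering cone $C$ with base $B_g$ that has property* (N) *and satisfies $Y^{bd}=Y^*$ and $C^+=\mathbb R_+g$.*

*Proof.* Apply Theorem 3.1 to $g$ and $P:=\{y\mid g(y)\ge0\}$, for which $P^+=\mathbb R_+g$. Fix $e$ with $g(e)=1$. By Lemma 2.5, every gauge $\varphi$ of $C$ vanishes on $-P$. Since $y-|g(y)|e\in-P$, we get $\varphi(y)\le\varphi(e)|g(y)|$. Apply Lemma 3.4. □

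The dual cone need not be small. The following theorem applies, for example, to the usual cones of $\ell^p$, $L^p[0,1]$ and $C[0,1]$.

**Theorem 3.6.** *Let $P$ be a closed generating ordering cone with a base in an infinite-dimensional Banach space $Y$. There is a generating, vectorially closed ordering cone $C\subseteq P$ with a base such that $C^+=P^+$ and, for all $K\subseteq Y$ and $\epsilon\in C$,*
$$\epsilon\text{-GE}(K,C)=\begin{cases}\epsilon\text{-GE}(K,P)&\text{if }K\text{ is finite-dimensional},\\ \emptyset&\text{otherwise}.\end{cases}$$

*Proof.* By Baire's theorem, $\dim Y$ is uncountable. Take $C$ from Theorem 3.1. A strictly positive functional for $P$ gives a base of $C$, and the two cones have the same gauges.

By the Krein–Šmulian theorem on closed generating cones [2], there is $\gamma>0$ such that each $y$ admits $a\in P$ with $a-y\in P$ and $\|a\|\le\gamma\|y\|$. If a gauge $\varphi$ were unbounded on the unit ball, we could therefore find $a_n\in P$ with $\|a_n\|\le2^{-n}$ and $\varphi(a_n)\ge n$. The sum $a:=\sum_na_n$ satisfies $a-a_n\in P$, so $\varphi(a)\ge n$ for all $n$, which is impossible. Thus Lemma 3.4 applies with $p=\|\cdot\|$.

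Now let $K$ be finite-dimensional. Every functional is order bounded for $C$, so Lemma 2.4 gives $\epsilon\text{-GE}(K,C)\subseteq\epsilon\text{-GE}(K,P)$. Conversely, let $\bar y\in\epsilon\text{-GE}(K,P)$ and $D:=K+\epsilon-\bar y$. Every element of $P^+-P^+$ is controlled on $D$. Since $P$ is closed and pointed, $P^+$ separates points. Hence every $f\in Y^*$ agrees on the finite-dimensional space $\operatorname{span}D$ with an element of $P^+-P^+$. Therefore $\bar y\in\epsilon\text{-GE}(K,C)$. □

Next we show that the uncountable dimension is necessary.

**Theorem 3.7.** *Let $\dim Y\le\aleph_0$, and let $C$ be a vectorially closed ordering cone with a base. There is a convex set $K$ spanning $Y$ such that $0\in\epsilon\text{-GE}(K,C)$ for every $\epsilon\in C$.*

*Proof.* Fix a strictly positive $g$ and put $Y_0:=C-C$. We first find a set $L\subseteq C$ spanning $Y_0$ with the following property: for each $f\in Y^{bd}$, some $h\in Y_0^*$ is nonnegative on $C$ and satisfies
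$$|f|\le h\quad\text{on }L.\tag{3.4}$$
Let $v_1,v_2,\ldots\in C\setminus\{0\}$ span $Y_0$, with repetitions allowed, and put $u_n:=v_1+\dots+v_n$. Each element of $Y_0$ lies in some interval $[-Mu_n,Mu_n]$.

*Case one.* For some $m$, every $u_n$ is dominated by a multiple of $u_m$. Then $L:=[u_m,2u_m]$ spans $Y_0$. On $L$, the functional $f$ is bounded and $g\ge g(u_m)>0$. So a multiple of $g$ satisfies (3.4).

*Case two.* Otherwise, there are $n_1<n_2<\cdots$ such that no multiple of $u_{n_k}$ dominates $u_{n_{k+1}}$. Put $L:=\{u_n\mid n\ge1\}$. Given $f$, let $T_k:=1+\max_{n\le n_{k+2}}|f(u_n)|$. Apply Lemma 2.6 to $2^kT_ku_{n_k}-u_{n_{k+1}}\notin C$. After scaling, we obtain $h_k\in C^+$ with
$$h_k(u_{n_{k+1}})=T_k,\qquad h_k(u_{n_k})\le2^{-k}.$$
By the second relation, $h:=\sum_kh_k$ converges pointwise on $Y_0$. By the first, $h(u_n)\ge T_k\ge|f(u_n)|$ whenever $n_{k+1}\le n\le n_{k+2}$. Adding a multiple of $g$ handles the indices $n<n_2$ and gives (3.4).

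In both cases, let $\pi$ be a linear projection onto $Y_0$ and put $K:=\pi^{-1}(\operatorname{cone}(\operatorname{conv}L))$. Given $f$ and $\epsilon$, add a multiple of $g$ to $h$ so that also $|f(\epsilon)|\le h(\epsilon)$. The gauge $y\mapsto h_+(\pi y)+|f(y-\pi y)|$ then dominates $|f|$ on $K+\epsilon$. Apply Lemma 2.4. □

**Remark 3.8.** Finite-dimensional sets cannot be excluded as well. Let $C$ be any ordering cone with a strictly positive functional $g$, and let $\epsilon\in C\setminus\{0\}$. Suppose that every $f\in Y^{bd}$ is bounded on $K\ne\emptyset$. Choose $\bar y\in K$ with $g(\bar y)\le\inf g(K)+g(\epsilon)/2$. Then $g\ge g(\epsilon)/2$ on $K+\epsilon-\bar y$, so multiples of $g_+$ control every $f\in Y^{bd}$ there. Thus $\bar y\in\epsilon\text{-GE}(K,C)$. This applies to bounded finite-dimensional sets. It also applies to order intervals, so property (N) forces them to be finite-dimensional.

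Property (N) also occurs for a familiar order.

**Example 3.9.** Let $\emptyset\ne S\subseteq(0,1)$. Let $Y_S$ be the algebra of real rational functions that are bounded at infinity and all of whose complex poles lie in $S$. With $r_a(t):=1/(t-a)$, the functions $1$ and $r_a^k$ ($a\in S$, $k\ge1$) form a basis. Let $C_S$ consist of the functions that are nonnegative on $\mathbb R$ outside their poles.

This ordering cone is vectorially closed. It is generating because $4y=(y+1)^2-(y-1)^2$. It has a base because $g(y):=\int_1^2y(t)\,dt$ is strictly positive. If $0\preceq y\preceq z$, then each pole of $y$ is a pole of $z$ of at least the same order. So $[0,z]$ is a finite-dimensional closed convex set. It contains no half-line and is therefore compact. Hence $Y_S^{bd}=Y_S^*$.

**Theorem 3.10.** *The cone $C_S$ has property* (N) *iff $S$ is open.*

*Proof.* Let $S$ be open. Then $p(y):=\sup_{t\in\mathbb R\setminus S}|y(t)|$ is finite on $Y_S$. We shall prove that
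$$h(y)\le p(y)h(1),\quad\forall h\in C_S^+,\ \forall y\in Y_S.\tag{3.5}$$
By Lemma 2.5(i), this gives $\varphi\le\varphi(1)p$ for every gauge $\varphi$, and Lemma 3.4 yields (N).

Fix $h$, $y$, $s>p(y)$ and $\eta>0$. The poles of $y$ and the real points where $|y|\ge s$ form a compact set $J\subseteq S$. For $a\in J$, choose $0<\rho_a\le1$ with $\rho_ah(r_a^2)\le\eta$. Take a minimal finite cover of $J$ by intervals $(a-\rho_a,a+\rho_a)$, with set of centers $J_0$. These intervals lie in $(-1,2)$, and by minimality no point belongs to three of them. Hence $\sum_{a\in J_0}\rho_a\le3$. The function
$$w:=\sum_{a\in J_0}\rho_a^2r_a^2\in C_S$$
satisfies $h(w)\le3\eta$, and $w\ge1$ on $J$ outside its poles.

Let $\delta>0$. Off $J$ we have $y<s$, and on $J$ we use $y\le\delta y^2+1/(4\delta)$. This gives $y\preceq s+\delta y^2+w/(4\delta)$, whence
$$h(y)\le sh(1)+\delta h(y^2)+\frac{3\eta}{4\delta}.$$
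Letting $\eta\to0$, then $\delta\to0$, and then $s\to p(y)$ proves (3.5).

Conversely, suppose that $a\in S$ is not an interior point of $S$. The set $K:=\{0\}\cup\{r_a^{2k}\mid k\ge1\}$ is infinite-dimensional. Given $f\in Y_S^*$, put $T_k:=1+|f(r_a^{2k})|$. Choose $s_k\in\mathbb R\setminus S$ with $\rho_k:=|s_k-a|\le2^{-k}/T_k$, and define
$$h(y):=\sum_{k\ge1}T_k\rho_k^{2k}y(s_k).$$
For each $y$ there is $m$ with $y(s_k)=O(\rho_k^{-m})$, so the terms are $O(2^{-k})$. Thus $h\in C_S^+$ and $h(r_a^{2k})\ge T_k$. Hence $h_+$ controls $f$ on $K$, and $0\in0\text{-GE}(K,C_S)$. □

## 4 Scalarization

Throughout this section, $C$ is an ordering cone with a base. Consider the problem
$$\text{(VP)}\qquad\text{Min }F(x)\quad\text{subject to}\quad x\in A,$$
where $F:A\rightrightarrows Y$, and write $K:=F(A)$. As in [13], a pair $(\bar x,\bar y)$ with $\bar y\in F(\bar x)$ is an ϵ-strongly efficient element if $\bar y\in\epsilon\text{-GE}(K,C)$. It is an ϵ-optimal element of the scalar problem $\text{(VP)}_g$ if $\bar y$ belongs to
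$$\epsilon\text{-Min}(K,g):=\{z\in K\mid g(z)\le g(y)+g(\epsilon),\ \forall y\in K\}.$$
We first record the algebraic form of the familiar role of bounded bases (compare [4]).

**Proposition 4.1.** *Let $g$ be strictly positive. The inclusion $\epsilon\text{-Min}(K,g)\subseteq\epsilon\text{-GE}(K,C)$ holds for all $K\subseteq Y$ and $\epsilon\in C$ iff every $f\in Y^{bd}$ is bounded on $B_g$.*

*Proof.* Put $H:=\{y\mid g(y)\ge0\}$. If $|f|\le M$ on $B_g$, then $Mg\pm f\in C^+$, and $|f|\le(Mg+f)_++(Mg-f)_+$ on $H$. For $\bar y\in\epsilon\text{-Min}(K,g)$ we have $K+\epsilon-\bar y\subseteq H$, so Lemma 2.4 proves sufficiency.

For necessity, take $K=H$ and $\epsilon=\bar y=0$. Given $f\in Y^{bd}$, Lemmas 2.4 and 2.5(ii) provide $h\in C^+$ with $h-f\ge0$ on $H$. Then $h-f=Mg$ for some $M\ge0$, so $f\ge-M$ on $B_g$. Apply the same argument to $-f$. □

If $B$ is an order bounded base and $g\in B^{st}$, then $B_g\subseteq\{\lambda b\mid 0<\lambda\le1/\inf g(B),\ b\in B\}$, so the condition holds. Thus Proposition 4.1 contains the sufficiency theorem [13, Theorem 4.7]. The next example shows that the dual cone cannot detect this condition.

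**Example 4.2.** Let $Y$ be an infinite-dimensional Banach space, let $g$ be a functional of norm one, and put $P:=\{y\mid\|y\|\le2g(y)\}$. This closed cone has an interior point and a norm bounded base $B_g$, which is therefore order bounded. Let $C\subseteq P$ be given by Theorem 3.6. Its base defined by $g$ is also norm bounded.

By (2.1), both cones have the same set $B_g^{st}$, and hence the same scalar problems. For $P$, every ϵ-optimal element of these problems is ϵ-strongly efficient. For $C$, none is, as soon as $F(A)$ is infinite-dimensional. This includes $F(x)=\{x\}$ on any infinite-dimensional compact convex set $A$, where all the scalar problems have exact solutions.

The necessary scalarization condition in [13] rests on [13, Proposition 3.6]. That proposition passes from $K$ to $K+C$ for functionals in $B^{st}\cap Y^{bd}=B^{st}$, whose span is $C^+-C^+$. It extends to no functional outside this span.

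**Theorem 4.3.** *Let $K\subseteq Y$ and $\epsilon\in C$.*

(i) *If $\bar y\in\epsilon\text{-GE}(K,C)$, then $f\in Y^*$ satisfies (2.2) for $D=K+C+\epsilon-\bar y$ iff $f\in C^+-C^+$.*

(ii) *If $Y^{bd}=C^+-C^+$, then $\epsilon\text{-GE}(K,C)\subseteq\epsilon\text{-GE}(K+C,C)$. Otherwise, $\epsilon\text{-GE}(K+C,C)=\emptyset$.*

*Proof.* First let $\bar y\in K+C$ be arbitrary, and let a gauge $\varphi$ control $f$ on $D:=K+C+\epsilon-\bar y$. Since $D\supseteq C+\epsilon$, we have $f(nc+\epsilon)\le\varphi(nc+\epsilon)$ for $c\in C$ and $n\ge1$. Dividing by $n$ and passing to the limit gives $f\le\varphi$ on $C$. By Lemma 2.5(ii), $f=h-(h-f)$ with $h,\,h-f\in C^+$.

Now let $\bar y\in\epsilon\text{-GE}(K,C)$ and $h\in C^+$. Take a gauge $\varphi$ controlling $h$ on $K+\epsilon-\bar y$. For $d$ in this set and $c\in C$,
$$-h(d+c)\le-h(d)\le\varphi(d)\le\varphi(d+c).$$
Hence $|h|\le\varphi+h_+$ on $D$. So every element of $C^+-C^+$, and in particular of $B^{st}$, is controlled on $D$. Both assertions now follow from Lemma 2.4. □

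For the cone of Theorem 3.5, the conclusion of [13, Proposition 3.6] therefore holds only on a one-dimensional subspace of $Y^{bd}=Y^*$.

**Corollary 4.4.** *Suppose that $Y^{bd}\ne C^+-C^+$. Then $0$ minimizes every nondecreasing function $Y\to[-\infty,+\infty]$ on the convex set $C$, but $0\notin\epsilon\text{-GE}(C,C)$ for every $\epsilon\in C$.*

*Proof.* The point $0$ is the least element of $C$. Apply Theorem 4.3(ii) with $K=\{0\}$. □

**Remark 4.5.** The authors of [13] ask for nonlinear scalarization along the lines of [7]. The separation functionals $y\mapsto\inf\{t\mid y\in tq-E\}$ studied there are nondecreasing when $E+C\subseteq E$. By Corollary 4.4, minimizing nondecreasing functions, even all of them at once, is not a sufficient condition for ϵ-strong efficiency unless $Y^{bd}=C^+-C^+$. This equality holds in vector lattices by the Riesz–Kantorovich theorem [2].

For rational functions, the equality has an exact criterion. The first half of the proof adapts the inductive method of Boas [3] for signed moment problems.

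**Theorem 4.6.** *In Example 3.9, $Y_S^{bd}=C_S^+-C_S^+$ iff $S$ is at most countable.*

*Proof.* Let $(a_i)$ list every point of $S$ infinitely often. Let $E_n$ consist of the functions whose pole at each $a$ has order at most $2|\{i\le n\mid a_i=a\}|$. Then $E_0$ consists of the constants and $\bigcup_nE_n=Y_S$. Given $f$, we define a linear $h$ successively on these spaces so that $h>|f|$ on $(C_S\cap E_n)\setminus\{0\}$. Start with $h(1)>|f(1)|$.

Extend $h$ arbitrarily from $E_n$ to $E_{n+1}$. Let $\ell(y)$ be the coefficient in $y$ of the highest power of $r_{a_{n+1}}$ allowed in $E_{n+1}$. Then $\ell=0$ on $E_n$. Nonnegative functions have poles of even order with positive leading coefficients, so $\ell>0$ on $(C_S\cap E_{n+1})\setminus E_n$. Consider the compact intersection of $C_S$ with a unit sphere of $E_{n+1}$. Its relatively open subsets $\{h+M\ell>|f|\}$ increase with $M$ and cover it. Thus $h+M\ell$ is a suitable extension for large $M$. In the end, $f=h-(h-f)\in C_S^+-C_S^+$.

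Now let $S$ be uncountable. Choose $f$ with $f(r_a)=0$ and $f(r_a^2)=1$ for all $a\in S$. For $a\ne b$, the identity $r_a-r_b=(a-b)r_ar_b$ gives $f(r_ar_b)=0$. Suppose that $f=h_1-h_2$ with $h_1,h_2\in C_S^+$, and put $h:=h_1+h_2$. For some $n$, infinitely many $a\in S$ satisfy $h(r_a^4)\le n$. Any two distinct such points satisfy
$$2=f\bigl((r_a-r_b)^2\bigr)\le(a-b)^2h(r_a^2r_b^2)\le\tfrac12(a-b)^2h(r_a^4+r_b^4)\le n(a-b)^2.$$
This is impossible for infinitely many points of $(0,1)$. □

**Remark 4.7.** In finite dimension, $Y^{bd}=C^+-C^+$ always holds. Take $u$ in the relative interior of $C$ and a projection $\pi$ onto $C-C$. Then $\varphi(y):=\inf\{t>0\mid\pi y\preceq tu\}$ is a gauge. If $|f|\le M$ on $[0,u]$, then $f\le M\varphi$ on $C$, and Lemma 2.5(ii) applies.

Consequently, the planar Example 3.8 of [13] cannot disprove the inclusion $\epsilon\text{-GE}(K,C)\subseteq\epsilon\text{-GE}(K+C,C)$. Indeed, the functional $(-1,0)$ used there is not in $Y^{bd}$, because the order interval $[(0,0),(0,2)]$ contains $\mathbb R\times\{1\}$. The inclusion does fail in general, as [13, Remark 3.7] asserts. The following example, of the type found by Namioka [12], shows that the least dimension in which it fails is $\aleph_0$.

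**Example 4.8.** Let $Y$ consist of the triples $(s,u,x)$, where $s\in\mathbb R$ and the real families $u=(u_n)_{n\ge1}$ and $x=(x_{nk})_{n,k\ge1}$ are finitely supported. Put
$$C:=\Bigl\{(s,u,x)\ \Big|\ \sum_{n,k}|x_{nk}|\le s,\quad|x_{nk}|\le ku_n\ \ \forall n,k\Bigr\}.$$
This cone is generating and vectorially closed, and $s+\sum_nu_n$ is strictly positive on it. Let $f(s,u,x):=\sum_{n,k}nx_{nk}$. If $(s,u,x)\in C$ and $u_n=0$ for $n>N$, then $|f|\le Ns$ on $[0,(s,u,x)]$. So $f\in Y^{bd}$.

If $f$ were in $C^+-C^+$, then $|f|\le h$ on $C$ for some linear $h$. Evaluating at the two points $(1,e_n/k,\pm e_{nk})\in C$, where $e_n$ and $e_{nk}$ are unit vectors, and averaging gives
$$n\le h(1,0,0)+\frac1kh(0,e_n,0).$$
Letting $k\to\infty$ and then $n\to\infty$ is a contradiction. By Theorem 4.3, the inclusion fails for $K=\{0\}$ and $\epsilon=0$.

## 5 Conclusions

In uncountable dimension, a generating, vectorially closed cone with a base may leave every infinite-dimensional set without ϵ-strongly efficient points. This can happen even when the cone has the same scalar problems as a cone satisfying the hypotheses of [13], and it happens for a pointwise order on rational functions. It cannot happen in countably infinite dimension. The cause is the gap between $Y^{bd}$ and $C^+-C^+$, which Theorem 3.1 makes as large as possible for each given dual cone. We have not determined which spaces between $C^+-C^+$ and $Y^*$ can occur as $Y^{bd}$ when the dual cone is prescribed.
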